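\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prp}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notations}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Prf}[Thm]{Proof}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rS}{r^{\mathrm{S}}}
\newcommand{\rPI}{r^{\mathrm{PI}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The gap between separable and permutation-invariant oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent observations $X_k\sim P_{\theta_k}$, $k\in[n]$, we study the difference in total risk between the two benchmarks of compound decision theory: the best separable rule and the best permutation-invariant rule. The best existing general bound needs a finite $\chi^2$-diameter and is exponential in the $\chi^2$-capacity of the model. Without assumptions on the model, we bound the gap for losses in $[0,1]$ by $O(\sqrt{nC\log(1+n/C)})$, where $C$ is the $\chi^2$-information between one parameter and its observation. The order $\sqrt{nC}$ is attained. We deduce a necessary and sufficient condition for the gap to be $o(n)$ uniformly over bounded, possibly observation-dependent, losses. For Gaussian means in $[-h,h]$ under squared error, we show that the worst-case gap is $\min\{h^4,h^2,h\sqrt{\log(e+n/h)},n\}$ up to universal constants, for all $n\ge2$ and $h>0$.
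\end{abstract}

\section{Introduction}

Many learning tasks consist of a large number of small problems of the same kind: one expression level per gene, one click rate per item, one frequency per word. Compound decision theory, see \cite{Rob51}, models them by independent observations $X_k\sim P_{\theta_k}$, $k\in[n]$, with unknown deterministic parameters, and scores a procedure by the sum of its $n$ losses. The procedure is then compared with an oracle that knows the parameters, but is restricted in how it may use them.

Two such oracles are in use. The \emph{separable oracle} has to apply the same function to each $X_k$. Most regret bounds for empirical Bayes methods refer to its risk $\rS$, see \cite{BG09,JZ09}. These methods are not separable themselves, so $\rS$ is not a lower bound on their risk. The \emph{permutation-invariant oracle} may use all the data for each decision, as long as it treats the $n$ problems symmetrically. Its risk $\rPI$ is a lower bound for every symmetric procedure, but it involves a sum over all permutations and is hard to analyse, see \cite{GR09,Wei21}. The two notions of regret differ by the \emph{oracle gap}:
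\begin{align}
 \rS-\rPI\ge0.
\end{align}
The problem is to determine when this gap is $o(n)$, and how large it can be.

The gap was shown to be $o(n)$ for two parameter values in \cite{HR55}, for finitely many in \cite{HH72}, and under compactness conditions in \cite{Mas93}. The best general quantitative bound known to us is due to Han and Niles-Weed, see \cite[Corollary 1.7]{HNW24}. For losses in $[0,1]$ it reads:
\begin{align}
 \rS-\rPI\le\sqrt{6\,n\,D\,(e\Delta)^{3C^*}}, \label{eq:old}
\end{align}
where $D$ is the $\chi^2$-diameter of the model, $C^*$ its $\chi^2$-capacity, and $\Delta$ the largest inverse squared Hellinger affinity between two of its members. This bound is infinite as soon as two members have different supports. For Gaussian means in $[-h,h]$, $h\ge1$, it is $\sqrt n\exp(O(h^3))$.

More is known for Gaussian means under squared error. By \cite{GR09}, the gap is then bounded in $n$, with a constant that grows exponentially with the range. Liang and Han \cite{LH25} sharpened the mean-field bounds of \cite{HNW24} and derived much stronger results for Gaussian and Poisson models, see also \cite{HNSW25}. Their Gaussian bound is linear in $h$ up to a polylogarithmic factor in $n$. To our knowledge, the exact order has remained open even in this model.

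In this paper, we answer the following three questions.

1.) \emph{How large can the gap be in an arbitrary model?} Theorem~\ref{thm:main} replaces $D(e\Delta)^{3C^*}$ in \eqref{eq:old} by a multiple of $C\,(1+\log\min\{\Delta,1+n/C\})$, where $C\le C^*$. This is optimal up to the logarithm, and optimal up to a constant for bounded $\Delta$.

2.) \emph{When are the two oracles asymptotically equivalent?} Theorem~\ref{thm:iff} gives a necessary and sufficient condition, in terms of one trace, for equivalence under all bounded losses $\ell(\theta,x,a)$.

3.) \emph{What is the exact order for Gaussian means?} Theorem~\ref{thm:gauss} gives matching upper and lower bounds for all $n$ and $h$.

We also find the sharp asymptotic constant for the $\chi^2$-divergence between two permutation mixtures that differ in one component. The proof of \eqref{eq:old} goes through a comparison of such pairs, and Proposition~\ref{prp:neighbour} shows that, unlike the oracle gap, their worst-case divergence does depend on the diameter.

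\section{Compound decisions with permutation mixtures}

We first recall the standard Bayesian description of the two oracles, see \cite{GR09,Wei21,HNW24}. Throughout, $n\ge2$, logarithms are natural, $H$ denotes Shannon entropy, $\|\cdot\|$ is the Euclidean norm, and $c,c'$ are positive universal constants whose values may change from line to line.

\begin{Not}\label{not:main}
Fix parameters $\theta_1,\dots,\theta_n$, not necessarily distinct. Let $P_i:=P_{\theta_i}$ be distributions on a standard Borel space, with densities $p_i$ w.r.t.\ a common measure. For a nonempty $A\subseteq[n]$ we put:
\begin{align}
 \Lambda_A:=\sum_{i\in A}p_i,\qquad \bar P_A:=\frac1{|A|}\sum_{i\in A}P_i,\qquad \Lambda:=\Lambda_{[n]},\qquad \bar P:=\bar P_{[n]}.
\end{align}
The \emph{permutation mixture} $F_A$ is the law of independent draws from $P_i$, $i\in A$, listed in uniformly random order. We abbreviate $F_{-i}:=F_{[n]\setminus\{i\}}$.

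Let $\pi$ be a uniformly random permutation of $[n]$. Given $\pi$, let $X_k\sim P_{\pi(k)}$ be independent, and put $X:=(X_1,\dots,X_n)$ and $J:=\pi(1)$. Given $(J,X_1)$, the vector $X_{2:n}$ has law $F_{-J}$. The \emph{separable posterior} and the \emph{full posterior} are:
\begin{align}
 S_i(x):=\Pbb(J=i\mid X_1=x)=\frac{p_i(x)}{\Lambda(x)},\qquad \Pi_i:=\Pbb(J=i\mid X).
\end{align}
The vector $\Pi$ is a symmetric function of $X_2,\dots,X_n$. We write $S$ for $S(X_1)$.
\end{Not}

A rule is permutation-invariant if permuting the observations permutes its decisions in the same way. The total risk of such a rule does not depend on the order of the parameters, so it can be computed under the random order $\pi$. This leads to the following:

\begin{Def}[Oracle risks]
For a measurable loss $\ell(\theta,x,a)\ge0$ on any action space, put:
\begin{align}
 \rS:=n\inf_\delta\E\big[\ell(\theta_J,X_1,\delta(X_1))\big],\qquad
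 \rPI:=n\inf_\delta\E\big[\ell(\theta_J,X_1,\delta(X))\big],
\end{align}
where the second infimum is over measurable maps that are symmetric in $X_2,\dots,X_n$. The \emph{worst-case gap} $\Gamma$ is the supremum of $\rS-\rPI$ over all action spaces and all losses with values in $[0,1]$.
\end{Def}

The classical losses $\ell(\theta,a)$ are included, so upper bounds on $\Gamma$ apply to them. Our bounds involve the following quantities, each of which concerns only a single observation.

\begin{Def}[Overlap matrix, see \cite{HNW24}]
The \emph{overlap matrix} $K$ has the entries $K_{ij}:=\int p_ip_j/\Lambda$. It is symmetric and doubly stochastic, and its $i$-th row is $K_i=\E[S\mid J=i]$. We put:
\begin{align}
 C&:=\tr K-1=\frac1n\sum_{i=1}^n\chi^2(P_i\|\bar P)=n\,\E[S_J]-1,\\
 V&:=\tr(K-K^2)=n\,\E\|S-K_J\|^2,\\
 \Delta&:=\max_{i,j}\Big(\int\sqrt{p_ip_j}\Big)^{-2}\in[1,\infty].
\end{align}
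\end{Def}

We have $0\le V\le C\le n-1$. One can read $1+C$ as the effective number of distinguishable parameters. The capacity $C^*$ in \eqref{eq:old} is the supremum of this $\chi^2$-information over all priors, so $C\le C^*\le D$.

The oracle gap is governed by the distance between the two posteriors, which we measure by:
\begin{align}
 \tau:=\E[\TV(\Pi,S)],\qquad G:=n\,\E[\KL(\Pi\|S)]=n\big(H(J\mid X_1)-H(J\mid X)\big).
\end{align}
The quantity $G$ is itself the oracle gap for the logarithmic loss.

\begin{Lem}[Gap and posteriors, see Proof~\ref{prf:gap}]\label{lem:gap}
We have $\frac12n\tau\le\Gamma\le n\tau\le\sqrt{nG/2}$.
\end{Lem}

\section{Bounds on the oracle gap in the model-free setting}

We will bound $G$ by following what happens when a part of the permutation is disclosed. For $j\in[n]$ let $A_j:=\{\pi(1),\dots,\pi(j)\}$. This set hides the true index $J$ among $j-1$ other candidates. We put:
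\begin{align}
 a_j:=H(J\mid X,A_j).
\end{align}
Let $W=W(X)$ be a probability vector on $[n]$ that is symmetric in $X_2,\dots,X_n$, with $\E[-\log W_J]<\infty$. Once $A_j$ is known, we can predict $J$ by normalizing $W$ over the remaining candidates. Since cross-entropy dominates entropy, we get:
\begin{align}
 a_j\le\E\bigg[-\log\frac{W_J}{W_J+\sum_{k=2}^jW_{\pi(k)}}\bigg]
 \le\E[-\log W_J]+\log\E\bigg[W_J+\sum_{k=2}^jW_{\pi(k)}\bigg],
\end{align}
where the second step is Jensen's inequality. The last expectation can be computed exactly. Permuting the pairs $(\pi(k),X_k)$, $k\ge2$, changes neither the joint law nor $W$, and $\sum_{k=1}^nW_{\pi(k)}=1$. With $q:=\E[W_J]$ we thus have $\E[W_{\pi(k)}]=(1-q)/(n-1)$ for $k\ge2$. So the expectation equals:
\begin{align}
 q+\frac{(j-1)(1-q)}{n-1}=\frac jn\big(1+(nq-1)\rho_j\big),\qquad \rho_j:=\frac{n-j}{j(n-1)}\le\frac1j.
\end{align}
We have proved:

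\begin{Lem}[Normalizing over a random candidate set]\label{lem:norm}
For every such $W$ and every $j\in[n]$:
\begin{align}
 a_j+\log\frac nj\le\E[-\log W_J]+\log\Big(1+\big(n\,\E[W_J]-1\big)\rho_j\Big).
\end{align}
\end{Lem}

For i.i.d.\ candidates, this ratio is the contrastive score of \cite{OLV18}, and the corresponding Jensen penalty $\log(1+\chi^2/j)$ appears in \cite{FB26}. Disclosing a permutation in random order is the device behind the entropy proof of Bregman's theorem, see \cite{Rad97,AR19}.

The entropies $a_j$ are tied to the distance of a random sub-mixture from a product measure:
\begin{align}
 \kappa_j:=\E\big[\KL(F_{A_j}\|\bar P^{\otimes j})\big],\qquad\kappa_0:=0.
\end{align}
Applying Lemma~\ref{lem:norm} to each of the two posteriors gives two bounds on the increments of this sequence.

\begin{Prp}[Increments, see Proof~\ref{prf:incr}]\label{prp:incr}
For every $j\in[n]$ we have:
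\begin{align}
 \kappa_j-\kappa_{j-1}&\le\log(1+C\rho_j),\label{eq:up}\\
 \kappa_j-\kappa_{j-1}&\le-\frac Gn+(C+G)\rho_j.\label{eq:down}
\end{align}
\end{Prp}

By \eqref{eq:up} the sequence can only rise slowly. By \eqref{eq:down} a large gap would force it to fall by an amount of order $G$ between $j=n/2$ and $j=n$. As it stays non-negative, $G$ has to be small.

\begin{Thm}[Model-free bound, see Proof~\ref{prf:main}]\label{thm:main}
For arbitrary $P_1,\dots,P_n$ we have:
\begin{align}
 G\le C\Big(9+4\log\min\Big\{\Delta,\,1+\frac nC\Big\}\Big),
\end{align}
where the right-hand side is zero for $C=0$. Consequently, for every loss with values in $[0,1]$:
\begin{align}
 \rS-\rPI\le\sqrt{nC\Big(\frac92+2\log\min\Big\{\Delta,\,1+\frac nC\Big\}\Big)}.
\end{align}
\end{Thm}

The bound with $\Delta$ uses a result of \cite{HNW24}, stated as Theorem~\ref{thm:hnw}. The bound with $1+n/C$ does not.

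\begin{Rem}[The order $\sqrt{nC}$ is attained]\label{rem:erasure}
Let $n=2Lm$, and let each of $2L$ parameter values occur $m$ times. An observation shows its parameter with probability $\frac12$ and is otherwise a common erasure symbol. Then $C=L-\frac12$ and $\Delta=4$, while $D=\infty$.

Group the values into $L$ pairs. An action selects one value from each pair, and the loss is $1$ if the true parameter was not selected and $0$ otherwise. This is a classical loss. Only erased observations incur a loss, and $\rS=Lm/2$. The permutation-invariant oracle can work out how many copies of each value were erased, and selects the more frequent one in each pair. With independent $B,B'\sim\mathrm{Bin}(m,\frac12)$ its risk is $L\,\E[\min(B,B')]$. Hence:
\begin{align}
 \rS-\rPI=\frac L2\,\E|B-B'|=\frac{Lm}{2}\binom{2m}{m}4^{-m}\ge\frac{L\sqrt m}4\ge\sqrt{\frac{nC}{32}}.
\end{align}
By Lemma~\ref{lem:gap} we also get $G\ge C/16$. So both bounds of Theorem~\ref{thm:main} are attained up to constants, for values of $C$ ranging from order $1$ to order $n$.
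\end{Rem}

\begin{Rem}[Bounding $C$]
a.) We always have $1+C\le\int\max_ip_i$. On an alphabet of size $L$ this gives $C\le L-1$. For unit-variance Gaussians with means in $[-h,h]$ it gives $C\le h$, and we have $\log\Delta\le h^2$. For $h\ge1$ and every loss in $[0,1]$, the gap is then $O(\sqrt{nh\min\{h^2,\log n\}})$, in place of $\sqrt n\exp(O(h^3))$.

b.) If the densities are taken w.r.t.\ a probability measure $\nu$, then for every $t>0$:
\begin{align}
 1+C=\sum_i\int p_iS_i\,d\nu\le t+\sum_i\int(p_i-t)_+\,d\nu.
\end{align}
So for every model with uniformly integrable densities we have $C=o(n)$, and hence $\Gamma=o(n)$, uniformly over the parameters. Neither compactness nor mutual absolute continuity is needed.
\end{Rem}

The condition $C=o(n)$ is not necessary. If the $P_i$ are mutually singular, then $C=n-1$ and the gap is zero. The exact condition comes from a constraint that only the full posterior respects: every index is used exactly once. The separable posterior assigns to the index $i$ the total mass $\sum_kS_i(X_k)$. This mass has mean one, and the sum of its variances over $i$ is $V$. The next result shows that these fluctuations are the only obstruction to equivalence.

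\begin{Thm}[Criterion for equivalence, see Proof~\ref{prf:iff}]\label{thm:iff}
For arbitrary $P_1,\dots,P_n$ we have:
\begin{align}
 \frac18\cdot\frac Vn\;\le\;\frac\Gamma n\;\le\;c\,\Big(\frac Vn\Big)^{1/12}.
\end{align}
In particular, along any sequence of problems, in which the sample space, the model and the parameters may all change with $n$:
\begin{align}
 \Gamma=o(n)\qquad\Longleftrightarrow\qquad\tr(K-K^2)=o(n).
\end{align}
\end{Thm}

The proof shows that $\Gamma$ equals $\sum_{i,j}K_{ij}\TV(F_{-i},F_{-j})$ up to a factor of $4$. So the gap is a weighted sum of distances between permutation mixtures that differ in one component. Earlier arguments, see \cite{HR55,HH72,GR09,HNW24}, control the \emph{largest} such distance. For the $\chi^2$-divergence this worst case can also be determined.

\begin{Prp}[Neighbouring permutation mixtures, see Proof~\ref{prf:neighbour}]\label{prp:neighbour}
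Let $\mathcal P$ be a family with $0<D:=\sup_{P,Q\in\mathcal P}\chi^2(Q\|P)<\infty$, and put $d:=\sup_{P,Q,R\in\mathcal P}\int(dQ-dP)^2/dR$, so that $D\le d\le4D$. Write $F(P_1,\dots,P_n)$ for the permutation mixture of $P_1,\dots,P_n$, and let:
\begin{align}
 u_n:=\sup_{Q,P_1,\dots,P_n\in\mathcal P}\chi^2\big(F(Q,P_2,\dots,P_n)\,\big\|\,F(P_1,\dots,P_n)\big).
\end{align}
Then $nu_n\to d$ for $n\to\infty$, and whenever $n>(1+d)\log n$:
\begin{align}
 \frac Dn\le u_n\le\frac d{n-(1+d)\log n}.
\end{align}
\end{Prp}

For comparison, \cite[Theorem 1.6]{HNW24} bounds the squared total variation distance of such a pair by $3D(e\Delta)^{3C^*}/n$.

\section{The Gaussian estimation scenario}

Now let $P_\theta=\mathcal N(\theta,1)$ and $\ell(\theta,x,a)=(\theta-a)^2$. Both oracles are posterior means, so:
\begin{align}
 \rS-\rPI=n\,\E\Big[\big(\E[\theta_J\mid X]-\E[\theta_J\mid X_1]\big)^2\Big]
 =\int\Lambda(x)\Var\big(\E[\theta_J\mid X]\,\big|\,X_1=x\big)\,dx.\label{eq:sq}
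\end{align}
Here only one function of $J$ matters. This allows us to choose the candidate set more carefully, namely so that $J$ is exactly uniform on it. We collect the indices whose observations were drawn from a component that all $P_i$ share in proportion to their posterior weights. Decompositions into a shared part and a remainder are known from the analysis of shuffling in differential privacy, see \cite{BBGN19,FMT21}.

\begin{Lem}[Exchangeable candidates, see Proof~\ref{prf:twin}]\label{lem:twin}
Let $P_1,\dots,P_n$ be arbitrary. Let $w$ be a probability vector on $[n]$ and $\nu$ a measure of total mass $\mu>0$ with $P_i\ge w_i\nu$ for all $i$. Let $J\sim w$ and, given $J$, let $Y\sim F_{-J}$. Then for every $g:[n]\to\R$:
\begin{align}
 \Var\big(\E[g(J)\mid Y]\big)\le\frac5\mu\Var\big(g(J)\big).
\end{align}
\end{Lem}

For means in $[-h,h]$ and $w=S(x)$ we can take $\mu\ge2\Lambda(x)/(h+1)$. The factor $\Lambda(x)$ in \eqref{eq:sq} then cancels. What remains is the integral of the posterior variance, which is at most $2h$, because the posterior variance is the derivative of the posterior mean. Together with a truncation and a matching construction, this gives:

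\begin{Thm}[Exact order of the Gaussian gap, see Proof~\ref{prf:gauss}]\label{thm:gauss}
For $n\ge2$ and $h>0$ put:
\begin{align}
 \psi(n,h):=\min\Big\{h^4,\;h^2,\;h\sqrt{\log(e+n/h)},\;n\Big\}.
\end{align}
Then, with universal constants $c,c'>0$:
\begin{align}
 c\,\psi(n,h)\le\sup_{\theta\in[-h,h]^n}\big(\rS-\rPI\big)\le c'\,\psi(n,h).
\end{align}
Explicitly, the gap is at most $5h(h+1)$ for all $h$, and at most $40h\sqrt{\log(en/h)}$ for $1\le h\le n$.
\end{Thm}

\begin{Rem}[The worst parameters]
For $1\le h\le n$ the order is attained by equally large clusters at a spacing $r$ of order $\min\{h,\sqrt{\log(en/h)}\}$. Up to a constant, this is the widest spacing in $[-h,h]$ at which observations still fall halfway between two clusters. The permutation-invariant oracle classifies these observations better by counting the points on either side. It gains an amount of order $r^2$ at each of about $h/r$ midpoints.
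\end{Rem}

\section{Discussion}

We bounded the gap between the separable and the permutation-invariant oracle in every model, characterized when it is $o(n)$ for all bounded losses, and determined its worst-case order for Gaussian means. Adding these bounds to a regret guarantee against the separable oracle gives a guarantee against all symmetric procedures.

Some points remain open. When $\Delta$ is unbounded, we do not know whether the logarithm in Theorem~\ref{thm:main} can be removed. The exponent $1/12$ in Theorem~\ref{thm:iff} was not optimized, and the necessity part of that theorem uses a loss that depends on the observation. We do not claim necessity for the smaller class of bounded losses $\ell(\theta,a)$. Finally, Lemma~\ref{lem:twin} holds in every model, and it may also give exact orders for Poisson means and other one-parameter exponential families.

\newpage
\appendix
\section*{Appendix}

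\section{Theorems}

Besides textbook inequalities, such as Pinsker's inequality $2\TV^2\le\KL$, we use one external result.

\begin{Thm}[Mean-field bound, see {\cite[Corollary 1.4]{HNW24}}]\label{thm:hnw}
With the Notations~\ref{not:main} and $\Delta<\infty$ we have:
\begin{align}
 \KL(F_{[n]}\|\bar P^{\otimes n})\le C\,(1+\log\Delta).
\end{align}
\end{Thm}

In \cite{HNW24} the left-hand side is written as $nI(\vartheta_1;X_1)-I(\vartheta;X)$, with $\vartheta_k=\theta_{\pi(k)}$, and $C$ is written as $I_{\chi^2}(\vartheta_1;X_1)$.

\section{Proofs}

For $A\subseteq[n]$ we write $K^A$, $C(A)$, $G(A)$ and $\tau(A)$ for the quantities that belong to the subfamily $(P_i)_{i\in A}$. We use the convention $0/0:=0$.

\begin{Prf}[Lemma~\ref{lem:gap}]\label{prf:gap}
1.) Let $\delta(X)$ be any rule. Given $X_1$, draw $X'_{2:n}$ from the conditional law of $X_{2:n}$, using an independent seed, and play $\delta(X_1,X'_{2:n})$. The expected loss of this rule is:
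\begin{align}
 \E\sum_iS_i\,\ell(\theta_i,X_1,\delta(X))\le\E\sum_i\Pi_i\,\ell(\theta_i,X_1,\delta(X))+\tau.
\end{align}
Some fixed value of the seed does at least as well and gives a separable rule. So $\Gamma\le n\tau$.

2.) Let the actions be the subsets $a\subseteq\{\theta_1,\dots,\theta_n\}$, with the loss:
\begin{align}
 \ell(\theta,x,a):=\frac12\Big(1+\sum_{i:\,\theta_i\in a}S_i(x)-\one\{\theta\in a\}\Big)\in[0,1].
\end{align}
Every separable rule has expected loss $\frac12$. Both $S_i$ and $\Pi_i$ depend on $i$ only through $\theta_i$, so the action $\{\theta_i:\Pi_i>S_i\}$ has expected loss $\frac12(1-\tau)$. So $\Gamma\ge n\tau/2$.

3.) The inequalities of Jensen and Pinsker give $\tau^2\le G/(2n)$. \qed
\end{Prf}

\begin{Prf}[Proposition~\ref{prp:incr}]\label{prf:incr}
Put $s:=H(J\mid X_1)$. All divergences below are finite, since $P_i\le n\bar P$.

1.) We first show the identity:
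\begin{align}
 \kappa_j-\kappa_{j-1}=a_j+\log\frac nj-s.\label{eq:id}
\end{align}
Fix $m\in[n]$ and write $\pi_{1:m}:=(\pi(1),\dots,\pi(m))$. Given $A_m$, the vector $X_{1:m}$ has law $F_{A_m}$. Inserting this law into the likelihood ratio gives:
\begin{align}
 m(\log n-s)=\E\Big[\KL\Big(\bigotimes_{k\le m}P_{\pi(k)}\,\Big\|\,\bar P^{\otimes m}\Big)\Big]
 &=I(\pi_{1:m};X_{1:m}\mid A_m)+\kappa_m\\
 &=\log m!-H(\pi_{1:m}\mid X_{1:m},A_m)+\kappa_m.
\end{align}
Given $A_j$, the pairs $(\pi(k),X_k)_{k\le j}$ are exchangeable and independent of the pairs $(\pi(k),X_k)_{k>j}$. Therefore, for $j\le m$:
\begin{align}
 H\big(\pi(j)\mid\pi(j+1),\dots,\pi(m),X_{1:m},A_m\big)=H\big(\pi(j)\mid X_{1:j},A_j\big)=H\big(J\mid X_{1:j},A_j\big)=a_j.
\end{align}
The chain rule gives $H(\pi_{1:m}\mid X_{1:m},A_m)=\sum_{j\le m}a_j$. Hence $\kappa_m=\sum_{j\le m}(a_j+\log(n/j)-s)$ for all $m$, which is \eqref{eq:id}.

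2.) For $W=S$ we have $\E[-\log W_J]=s$ and $n\,\E[W_J]-1=C$. Lemma~\ref{lem:norm} and \eqref{eq:id} give \eqref{eq:up}.

3.) For $W=\Pi$ we have $\E[-\log W_J]=s-G/n$. Since $S=\E[\Pi\mid X_1]$, we get:
\begin{align}
 \E[\Pi_J]=\E\|\Pi\|^2=\E\|S\|^2+\E\|\Pi-S\|^2,\qquad\E\|S\|^2=\E[S_J]=\frac{1+C}n.
\end{align}
Furthermore:
\begin{align}
 \|\Pi-S\|^2\le\|\Pi-S\|_\infty\|\Pi-S\|_1\le2\TV(\Pi,S)^2\le\KL(\Pi\|S).
\end{align}
So $n\,\E[\Pi_J]-1\le C+G$. Lemma~\ref{lem:norm}, \eqref{eq:id} and $\log(1+t)\le t$ give \eqref{eq:down}. \qed
\end{Prf}

\begin{Prf}[Theorem~\ref{thm:main}]\label{prf:main}
If $C=0$, then all $P_i$ agree and $G=0$. So let $C>0$, and put $m:=\lfloor n/2\rfloor$.

1.) Since $n-m\le m+1$ and $n-m-1\le(n-1)/2$, we have:
\begin{align}
 \sum_{j=m+1}^n\rho_j\le\frac{(n-m)(n-m-1)}{2(m+1)(n-1)}\le\frac14.
\end{align}
Summing \eqref{eq:down} over the at least $n/2$ indices $j>m$ gives $0\le\kappa_n\le\kappa_m-G/2+(C+G)/4$. As $G\le n\log n$ is finite, this implies:
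\begin{align}
 G\le C+4\kappa_m.\label{eq:half}
\end{align}

2.) Summing \eqref{eq:up} over $j\le m$ gives:
\begin{align}
 \kappa_m\le\int_0^m\log\Big(1+\frac Ct\Big)dt=m\log\Big(1+\frac Cm\Big)+C\log\Big(1+\frac mC\Big)\le C+C\log\Big(1+\frac nC\Big).
\end{align}
With \eqref{eq:half} we get $G\le C(5+4\log(1+n/C))$.

3.) Now let $\Delta<\infty$ and $A:=A_m$. All one-dimensional marginals of $F_A$ equal $\bar P_A$, so:
\begin{align}
 \kappa_m=\E\big[\KL(F_A\|\bar P_A^{\otimes m})\big]+m\,\E\big[\KL(\bar P_A\|\bar P)\big].
\end{align}

a.) The variance formula for sampling without replacement gives $\E[\chi^2(\bar P_A\|\bar P)]=C\rho_m$. Since $\KL\le\chi^2$, the second term is at most $C$.

b.) By Theorem~\ref{thm:hnw}, applied to the subfamily $A$, the first term is at most $\E[C(A)](1+\log\Delta)$. For $m=1$ it is zero.

c.) We claim that $\E[C(A)]\le C$. Fix a point of the sample space. For the indices with $p_i>0$ at this point, put $b_i:=\E[\one\{i\in A\}/\Lambda_A]$. Then $\sum_ip_ib_i\le1$. If $p_i\ge p_j$, then exchanging $i$ and $j$ in $A$ shows that $b_i\le b_j$. Hence:
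\begin{align}
 0\ge\frac12\sum_{i,j}p_ip_j(p_i-p_j)(b_i-b_j)=\Lambda\sum_ip_i^2b_i-\Big(\sum_ip_i^2\Big)\Big(\sum_jp_jb_j\Big).
\end{align}
So $\sum_ip_i^2b_i\le\sum_ip_i^2/\Lambda$. Integration gives $\E[\tr K^A]\le\tr K$, which is the claim.

Together we get $\kappa_m\le C(2+\log\Delta)$, and \eqref{eq:half} gives $G\le C(9+4\log\Delta)$. The bound on the risks follows from Lemma~\ref{lem:gap}. \qed
\end{Prf}

\begin{Prf}[Theorem~\ref{thm:iff}]\label{prf:iff}
1.) \emph{Lower bound.} The variables $Y_j:=X_{\pi^{-1}(j)}\sim P_j$ are independent. Put:
\begin{align}
 Z_i:=\sum_kS_i(X_k)-1=\sum_j\big(S_i(Y_j)-K_{ji}\big),\qquad v_i:=\E[Z_i^2]=K_{ii}-\sum_jK_{ji}^2\le1.
\end{align}
Then $\sum_iv_i=V$. The summands of $Z_i$ are independent, centred and bounded by $1$ in absolute value, so $\E[Z_i^4]\le v_i+3v_i^2\le4v_i$. H\"older's inequality $\E[Z_i^2]^3\le(\E|Z_i|)^2\,\E[Z_i^4]$ then gives $\E|Z_i|\ge v_i/2$. Since $\sum_k\Pbb(\pi(k)=i\mid X)=1$, we get:
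\begin{align}
 2n\tau=\sum_{k,i}\E\big|\Pbb(\pi(k)=i\mid X)-S_i(X_k)\big|\ge\sum_i\E|Z_i|\ge\frac V2.
\end{align}
By Lemma~\ref{lem:gap} we have $\Gamma\ge V/8$.

2.) \emph{Reduction to neighbouring mixtures.} Given $X_1$, the total variation distance between the joint law of $(J,X_{2:n})$ and the product of its marginals can be computed by conditioning on either component. This shows:
\begin{align}
 \tau=\E\Big[\TV\Big(F_{-J},\sum_jS_jF_{-j}\Big)\Big].
\end{align}
Let $J'$ be a conditionally independent copy of $J$ given $X_1$, so that $\Pbb(J=i,J'=j)=K_{ij}/n$. Convexity and the triangle inequality give, respectively:
\begin{align}
 n\tau\le T\le2n\tau,\qquad T:=\sum_{i,j}K_{ij}\TV(F_{-i},F_{-j}).\label{eq:T}
\end{align}
Put $v:=V/n$. Fix $\eta\in(0,1]$ and let $B:=\{i:K_{ii}<\eta\}$. We split $T$ according to whether both indices lie in $B$.

3.) \emph{Pairs with an index outside $B$.} For $a,k>0$ and $b\ge0$ we have:
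\begin{align}
 (1-b/a)_+\le\frac{|a-k|+|b-k|}k.
\end{align}
Indeed, for $a\ge k$ the left-hand side is at most $(a-b)_+/k$, and for $a<k$ it is at most $(1-b/k)_+$.

Let $i\notin B$ and take $k=K_{ii}\ge\eta$. By the symmetry of $K$ we have $|K_{ij}-K_{ii}|\le\|K_j-K_i\|$. The mixtures $F_{-i}$ and $F_{-j}$ differ in at most one component, so:
\begin{align}
 \TV(F_{-i},F_{-j})\le\TV(P_i,P_j)&=\E\big[(1-S_j/S_i)_+\mid J=i\big]\\
 &\le\frac1\eta\Big(2\,\E\big[\|S-K_i\|\mid J=i\big]+\|K_i-K_j\|\Big).
\end{align}
We have $\E\|S-K_J\|\le\sqrt v$, and hence $\E\|K_J-K_{J'}\|\le2\sqrt v$. So the pairs with $i\notin B$ contribute at most $4n\sqrt v/\eta$ to $T$. By symmetry, the same holds for the pairs with $j\notin B$.

4.) \emph{Pairs inside $B$.} These contribute nothing unless $|B|\ge2$. For $i,j\in B$ we have $K_{ij}\le K^B_{ij}$, because $\Lambda_B\le\Lambda$. Adding the observations with indices outside $B$ and shuffling is a Markov kernel, so $\TV(F_{-i},F_{-j})\le\TV(F_{B\setminus\{i\}},F_{B\setminus\{j\}})$. By \eqref{eq:T} and Lemma~\ref{lem:gap} for the subfamily $B$, these pairs contribute at most:
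\begin{align}
 2|B|\,\tau(B)\le\sqrt{2n\,G(B)}.
\end{align}
Splitting the sample space according to whether $\Lambda_B\ge\sqrt\eta\,\Lambda$, we get:
\begin{align}
 C(B)\le\int\frac{\sum_{i\in B}p_i^2}{\Lambda_B}\le\frac1{\sqrt\eta}\sum_{i\in B}K_{ii}+\int_{\{\Lambda_B<\sqrt\eta\Lambda\}}\Lambda_B\le2n\sqrt\eta.
\end{align}
The map $t\mapsto t(9+4\log(1+n/t))$ is increasing. So Theorem~\ref{thm:main} gives:
\begin{align}
 G(B)\le2n\sqrt\eta\,\Big(9+4\log\Big(1+\frac1{2\sqrt\eta}\Big)\Big)\le c\,n\,\eta^{2/5}.
\end{align}

5.) Altogether, $\Gamma/n\le T/n\le8\sqrt v/\eta+c\,\eta^{1/5}$. For $v>0$ we choose $\eta=v^{5/12}$, and for $v=0$ we let $\eta\to0$. \qed
\end{Prf}

\begin{Prf}[Proposition~\ref{prp:neighbour}]\label{prf:neighbour}
Since $D<\infty$, the members of $\mathcal P$ are mutually absolutely continuous. We define $u_j$ for all $j\ge1$. Then $u_1=D$, and $u_j\le D$ by data processing.

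1.) If all $P_i$ equal $P$, then the likelihood ratio is $\frac1n\sum_k\frac{dQ}{dP}(X_k)$, with variance $\chi^2(Q\|P)/n$. So $u_n\ge D/n$.

If $P_1=P$ and all other $P_i$ equal $R$, then for bounded non-constant $f$ the Cauchy--Schwarz inequality for the statistic $\sum_kf(X_k)$ gives:
\begin{align}
 u_n\ge\frac{(\E_Qf-\E_Pf)^2}{\Var_Pf+(n-1)\Var_Rf}.
\end{align}
The supremum of $(\E_Qf-\E_Pf)^2/\Var_Rf$ over such $f$ is $\int(dQ-dP)^2/dR$. So $\liminf_nnu_n\ge d$.

2.) We derive a recursion by exchanging the modified component with another one. Such exchanges are also used in \cite{GR09,EFM19}. Let $Y_i\sim P_i$, $i\le j+1$, be independent. For $R\in\mathcal P$ let $L_R$ be the symmetric density of $F(R,P_2,\dots,P_j)$ w.r.t.\ $F(P_1,\dots,P_j)$, evaluated at $Y_{1:j}$. Put:
\begin{align}
 T_1:=L_Q-1,\qquad T_2:=L_{P_{j+1}}\cdot\frac{d(Q-P_1)}{dP_{j+1}}(Y_{j+1}).
\end{align}
For every bounded symmetric function $f$ of $j+1$ arguments we have:
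\begin{align}
 \E[f(Y)T_1]=\E[f(Y)T_2]=\int f\,dF(Q,P_2,\dots,P_{j+1})-\int f\,dF(P_1,\dots,P_{j+1}).
\end{align}
So, given the unordered sample, both $T_1$ and $T_2$ have the same conditional mean, namely the likelihood ratio of these two mixtures minus one. Their $\chi^2$-divergence is thus at most $\E[(\alpha T_1+(1-\alpha)T_2)^2]$ for every $\alpha\in[0,1]$.

We have $\E[T_1^2]\le u_j$ and $\E[T_2^2]\le d(1+u_j)$. Also $\E[T_1T_2]=0$, since $\E[T_2\mid Y_{1:j}]=0$. Optimizing over $\alpha$ gives, for $y_j:=1/u_j$:
\begin{align}
 y_{j+1}\ge y_j+\frac{y_j}{d(1+y_j)}=y_j+\frac1d\Big(1-\frac1{1+y_j}\Big).\label{eq:rec}
\end{align}

3.) By \eqref{eq:rec} and $\log(1+1/t)\ge1/(1+t)$ we have:
\begin{align}
 \log\frac{y_{j+1}}{y_j}\ge\frac1{1+d(1+y_j)}\ge\frac1{(1+d)(1+y_j)}.
\end{align}
Step 1.) gives $y_n/y_1\le n$, so $\sum_{j<n}(1+y_j)^{-1}\le(1+d)\log n$. Summing \eqref{eq:rec} and using $dy_1\ge1$ yields $dy_n\ge n-(1+d)\log n$. This is the upper bound, and together with 1.) it gives $nu_n\to d$. \qed
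\end{Prf}

\begin{Prf}[Lemma~\ref{lem:twin}]\label{prf:twin}
1.) We have $\mu w_i\le1$, and $P_i=\mu w_i\cdot(\nu/\mu)+(1-\mu w_i)R_i$ for some distributions $R_i$. Let $B_0\subseteq[n]$ contain each $i$ independently with probability $\mu w_i$, independently of $J$. We generate $Y$ as follows. For each $i\ne J$ draw from $\nu/\mu$ if $i\in B_0$ and from $R_i$ otherwise, and then shuffle.

Put $B:=B_0\cup\{J\}$. Given $(J,B)$, the vector $Y$ is a shuffle of $|B|-1$ draws from $\nu/\mu$ and one draw from each $R_i$, $i\notin B$. So $Y$ and $J$ are conditionally independent given $B$. For $i\in b\subseteq[n]$ we have:
\begin{align}
 \Pbb(J=i,B=b)=w_i\prod_{j\in b\setminus\{i\}}\mu w_j\prod_{j\notin b}(1-\mu w_j)=\frac1\mu\,\Pbb(B_0=b).
\end{align}
Hence $J$ is uniform on $B$ given $B$, and $\Pbb(B=b)=|b|\,\Pbb(B_0=b)/\mu$.

2.) We may assume that $\E[g(J)]=0$. Put $\sigma^2:=\E[g(J)^2]$ and $U:=\sum_{i\in B_0}g(i)$. By Jensen's inequality and 1.):
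\begin{align}
 \Var\big(\E[g(J)\mid Y]\big)\le\E\big[\E[g(J)\mid B]^2\big]=\frac1\mu\,\E\bigg[\frac{U^2}{|B_0|}\bigg].
\end{align}
We have $\E[U]=0$ and $\E[U^2]\le\mu\sigma^2$. So the event $|B_0|\ge\mu/2$ contributes at most $2\sigma^2$ to the last expectation.

On the complement we use $U^2/|B_0|\le\sum_{i\in B_0}g(i)^2$. This bounds the remaining contribution by:
\begin{align}
 \sum_i\mu w_ig(i)^2\,\Pbb\big(1+|B_0\setminus\{i\}|<\mu/2\big)\le\mu\sigma^2\,\Pbb\big(|B_0|<\mu/2\big)\le\mu e^{-\mu/8}\sigma^2\le3\sigma^2,
\end{align}
where we applied Chernoff's bound to $|B_0|$, which has mean $\mu$. \qed
\end{Prf}

\begin{Prf}[Theorem~\ref{thm:gauss}]\label{prf:gauss}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We will use:
\begin{align}
 p_i(x+t)=p_i(x)\,e^{(\theta_i-x)t-t^2/2},\qquad\int_0^\infty e^{-ut-t^2/2}\,dt\ge\frac1{u+1}\quad\text{for }u\ge0.\label{eq:shift}
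\end{align}
For the inequality, write the integral as $(u+1)^{-1}\E[e^{\xi-\xi^2/2}]$, with $\xi$ exponential of rate $u+1$. Then apply Jensen's inequality, noting that $\E[\xi-\xi^2/2]\ge0$.

1.) \emph{The bound $5h(h+1)$.} Condition on $X_1=x$. By \eqref{eq:shift}, Lemma~\ref{lem:twin} applies to $w=S(x)$ and the measure $\nu$ whose density at $x+t$ is $\Lambda(x)e^{-h|t|-xt-t^2/2}$. Its mass is:
\begin{align}
 \mu=2\Lambda(x)\int_0^\infty e^{-ht-t^2/2}\cosh(xt)\,dt\ge\frac{2\Lambda(x)}{h+1}.
\end{align}
The posterior mean $M(x):=\E[\theta_J\mid X_1=x]$ takes values in $[-h,h]$, and $M'(x)=\Var(\theta_J\mid X_1=x)$. So \eqref{eq:sq} gives:
\begin{align}
 \rS-\rPI\le\frac52(h+1)\int M'(x)\,dx\le5h(h+1).
\end{align}

2.) \emph{The bound $40h\sqrt{\log(en/h)}$ for $1\le h\le n$.} Put $R:=\sqrt{2\log(en/h)}\ge1$ and $N(x):=\{i:|\theta_i-x|\le R\}$. If $N(x)\ne\emptyset$, let $w(x)$ be the vector $S(x)$ conditioned on $N(x)$, and let $M_R(x)$ and $\sigma_R^2(x)$ be the mean and variance of $\theta_i$ under $w(x)$. Otherwise put $M_R(x):=x$ and $\sigma_R^2(x):=0$.

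a.) On the set $\{x:N(x)\ne\emptyset\}$ the function $M_R$ takes values in $[-h,h]$ and is non-decreasing. To see this, let $x<x'$ lie in this set. The claim is clear if $N(x)$ and $N(x')$ are disjoint. Otherwise, passing from $x$ to $x'$ multiplies the weights by an increasing function of $\theta_i$, removes some smallest values, and adds larger ones. None of these operations lowers the mean. Inside the set, we have $M_R'=\sigma_R^2$ away from the finitely many points $\theta_i\pm R$. So $\int\sigma_R^2(x)\,dx\le2h$.

b.) Let $Z:=X_1-\theta_J\sim\mathcal N(0,1)$, and decompose:
\begin{align}
 \theta_J-M_R(X_1)=U+U',\qquad U:=\big(\theta_J-M_R(X_1)\big)\one\{|Z|\le R\}.
\end{align}
Then $\E[U\mid X_1]=0$. Since $|M_R(x)-x|\le R$, we also have $|U'|\le2|Z|\one\{|Z|>R\}$. The variable $\E[U'\mid X]-\E[U'\mid X_1]$ is an orthogonal projection of $U'$, so \eqref{eq:sq} gives:
\begin{align}
 \rS-\rPI\le2n\,\E\big[\E[U\mid X]^2\big]+8n\,\E\big[Z^2\one\{|Z|>R\}\big].
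\end{align}
The last expectation equals $2R\varphi(R)+2\Phi(-R)\le4R\varphi(R)\le Rh/n$.

c.) Condition on $X_1=x$ and $J\in N(x)$. By \eqref{eq:shift}, Lemma~\ref{lem:twin} applies to $w(x)$ and the measure whose density at $x+t$ is $\Lambda_{N(x)}(x)e^{-R|t|-t^2/2}$. Its mass is at least $2\Lambda_{N(x)}(x)/(R+1)$. On the event $|Z|\le R$, the variable $X_1$ has the sub-probability density $\Lambda_{N(x)}(x)/n$. Hence:
\begin{align}
 n\,\E\big[\E[U\mid X]^2\big]\le n\,\E\Big[\E\big[U\mid X,\one\{|Z|\le R\}\big]^2\Big]\le\frac52(R+1)\int\sigma_R^2(x)\,dx\le5h(R+1).
\end{align}
So the gap is at most $10h(R+1)+8hR\le28hR\le40h\sqrt{\log(en/h)}$.

3.) \emph{The lower bound for $1\le h\le n$.} For every square-integrable statistic $T=T(X)$, the Cauchy--Schwarz inequality gives:
\begin{align}
 \Var\big(\E[\theta_J\mid X]\,\big|\,X_1\big)\ge\frac{\Cov(\theta_J,T\mid X_1)^2}{\E[T^2\mid X_1]}.\label{eq:cs}
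\end{align}

a.) Put:
\begin{align}
 r:=2\min\big\{h,\sqrt{\log(en/h)}\big\}\ge2,\qquad L:=\min\big\{n,\lfloor2h/r\rfloor+1\big\},\qquad m:=\lfloor n/L\rfloor\ge1.
\end{align}
Then $2\le L\le2h$ and $L-1\ge h/r$. Place the $n$ parameters on the grid points $-h+lr$, $l=0,\dots,L-1$, each with multiplicity $m$ or $m+1\le2m$.

With $u:=n/h\ge1$ we have $m\ge u/4$, $\varphi(r/2)\ge(2\pi eu)^{-1/2}$ and $r\le2\sqrt u$. Therefore:
\begin{align}
 \lambda:=\frac{m\,\varphi(r/2)}r\ge\frac1{8\sqrt{2\pi e}}.
\end{align}

b.) Let $z$ be the midpoint of two consecutive grid points, and let $|x-z|\le1/r$. All grid points are of the form $z\pm(j+\frac12)r$ with $j\ge0$. The density at $x$ of an observation centred at such a point is at most:
\begin{align}
 \varphi(r/2)\exp\big(-j(j+1)r^2/2+j+\tfrac12\big)\le\varphi(r/2)\,e^{1/2-j}.
\end{align}
For $j=0$ it is at least $\varphi(r/2)/e$. Summing over the parameters gives:
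\begin{align}
 \frac2e\,m\,\varphi(r/2)\le\Lambda(x)\le11\,m\,\varphi(r/2).
\end{align}
So each of the values $z\pm r/2$ has posterior probability at least $1/30$ given $X_1=x$, and $\int_{z-1/r}^{z+1/r}\Lambda(x)\,dx\ge\lambda$.

c.) Put $b_i:=\Phi(\theta_i-z)$ and $T:=\sum_ib_i-\#\{k\ge2:X_k>z\}$. Given $(J,X_1)$, this statistic has mean $b_J\in[0,1]$. Using $\Phi(-t)\le\varphi(t)/t$, its conditional variance is at most:
\begin{align}
 \sum_ib_i(1-b_i)\le4m\sum_{j\ge0}\Phi\big(-(j+\tfrac12)r\big)\le8\lambda\sum_{j\ge0}e^{-2j(j+1)}\le9\lambda.
\end{align}
So $\E[T^2\mid X_1]\le1+9\lambda$. Since $b_i$ increases with $\theta_i$, all terms of the following sum are non-negative. Keeping only those that pair the two values $z\pm r/2$, we get for $|x-z|\le1/r$:
\begin{align}
 \Cov(\theta_J,T\mid X_1=x)=\sum_{i<j}S_i(x)S_j(x)(\theta_i-\theta_j)(b_i-b_j)\ge\frac{r\,(2\Phi(1)-1)}{30^2}.
\end{align}

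d.) The $L-1$ intervals $[z-1/r,z+1/r]$ are disjoint. By \eqref{eq:sq} and \eqref{eq:cs}:
\begin{align}
 \rS-\rPI\ge c\,(L-1)\,r^2\,\frac\lambda{1+9\lambda}\ge c'\,hr.
\end{align}
For $1\le h\le n$, the quantities $hr$ and $\psi(n,h)$ agree up to universal constants. Together with 1.) and 2.), this proves the theorem in that range.

4.) \emph{The case $h\ge n$.} Here $\psi(n,h)=n$. The separable rule $\delta(x)=x$ shows that $\rS\le n$. The supremum of the gap is non-decreasing in $h$, so 3.) with $h=n$ gives the lower bound.

5.) \emph{The case $h\le1$.} Here $\psi(n,h)=h^4$. By convexity we have $C\le\max_{i,j}\chi^2(P_i\|P_j)\le e^{4h^2}-1$, and $\log\Delta\le h^2$. So Theorem~\ref{thm:main} gives $G\le c\,h^2$. The two posterior means differ by at most $2h\TV(\Pi,S)$, and Pinsker's inequality gives $\rS-\rPI\le2h^2G\le c'h^4$.

For the lower bound, place $\lfloor n/2\rfloor$ parameters at $-h$ and the others at $h$, and take $T:=\sum_i\theta_i-\sum_{k\ge2}X_k$. Then $T-\theta_J\sim\mathcal N(0,n-1)$ is independent of $(J,X_1)$, so $\E[T^2\mid X_1]\le n$. By \eqref{eq:sq} and \eqref{eq:cs}:
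\begin{align}
 \rS-\rPI\ge\E\big[\Var(\theta_J\mid X_1)^2\big].
\end{align}
The event $|X_1|\le1$ has probability at least $\Phi(2)-\frac12$. On this event the posterior odds of the two values lie between $e^{-2}$ and $2e^2$, so $\Var(\theta_J\mid X_1)\ge c\,h^2$. Hence the gap is at least $c'h^4$. \qed
\end{Prf}

\end{document}
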